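# Multi-Armed Bandits with Drifting Temporally-Partitioned Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the reward of a pull arrives as independent parts with known caps $B(1),\dots,B(\alpha)$. In a stationary bandit, this scales the cost of exploration down by the index of coincidence $\mathcal I=\sum_k B(k)^2$. We ask whether the saving remains when an adversary changes the quality of the arms in every round, while earlier pulls are still paying out. It does for every non-increasing spread, and more generally whenever $\sum_k B(k)z^{k-1}$ has no zero in the open unit disk. With $K$ arms and a long horizon $T$, the minimax regret is then of order $\sqrt{T(\mathcal IK+\ln K)}$. For the uniform spread, this improves the best previously available guarantee by a factor $\sqrt\alpha$. The answer depends on the order of the parts. For Beta-Binomial spreads with fixed shape $a,b\ge1$, the minimax regret has order $\sqrt{T(K/\alpha+\ln K)}$ if $a\le b$, and order $\sqrt{T(K+\alpha\ln K)}$ if $a>b$.

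## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and learns only from the rewards of its own pulls. In the temporally-partitioned version (TP-MAB) of Romano et al. [2022], each reward is paid in parts over the following rounds. Their $\alpha$-smoothness assumption splits a reward into $\alpha$ independent parts with equal caps. Van den Broek et al. [2023] allow the caps to follow any distribution $B$, which they call the $\beta$-spread property.

Such a partition makes feedback slow, but also makes it accurate. A sum of independent capped parts has variance at most $\mathcal I/4$, and the leading term of the regret bound of van den Broek et al. is proportional to $\mathcal I$. Both papers assume that the arms never change.

Their applications suggest dropping this assumption. A student who is recommended an online course follows it for weeks. Meanwhile its appeal moves with holidays, outages and news about the subject. Each such change reaches all enrolled students at once, whenever they enrolled. We therefore ask:

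*Does the index of coincidence still set the cost of exploration when the arms drift adversarially?*

There is good reason to expect a negative answer. If the drift is slow, all parts of one pull share the same disturbance, and averaging them removes none of it. However, slow drift can also be predicted and exploited. We show that, for a large class of spreads, the profit from exploiting it covers the extra variance.

### Our Contributions

1. We extend the $\beta$-spread model by an arbitrary drift for each arm.
2. We prove regret lower bounds for every spread. They show that the saving can vanish for spreads that pay late.
3. We give an algorithm, TP-OMD-F, that keeps the saving for all *front-loaded* spreads. It is minimax optimal at long horizons, up to an absolute constant, whenever payment starts immediately.
4. We determine the order of the minimax regret for the uniform, Zipfian, Boltzmann and Beta-Binomial spreads used by van den Broek et al.

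## 2 Background and Related Work

For adversarial bandits with total delay $D$, Zimmert and Seldin [2020, Theorem 1] obtain regret at most $4\sqrt{KT}+\sqrt{8D\ln K}$. This order is optimal for a fixed delay [Cesa-Bianchi et al., 2016]. Waiting for complete rewards therefore gives, in our setting,
$$4\sqrt{KT}+\sqrt{8\alpha T\ln K}.\tag{1}$$
One can replace $\alpha$ by the mean of $B$ by keeping a single rescaled part of each reward, with its index drawn from $B$. We know of no better earlier guarantee for our problem.

Cesa-Bianchi et al. [2018] and Bar-On and Mansour [2024] study adversarial rewards that arrive in parts. Their models contain the ordinary adversarial bandit, so the $\Omega(\sqrt{KT})$ lower bound of Auer et al. [2002] applies to them.

A learner who observes $\alpha$ freshly chosen arms per round can reach about $\sqrt{KT/\alpha}$ [Seldin et al., 2014]. Our learner also makes $\alpha$ observations per round, but each pull stays attached to its arm for $\alpha$ rounds. Section 6 shows that such observations alone do not improve on $\sqrt{KT}$. Lasting effects of actions are also studied under full information, in online learning with memory [Anava et al., 2015; Kumar et al., 2023].

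The closest algorithmic idea is due to Bubeck et al. [2019], who obtain path-length bounds by biasing play toward the last arm pulled. We also borrow the following tools:

- the hybrid regularizer of Zimmert and Seldin [2020];
- the stabilizing log-barrier of Bubeck et al. [2018];
- control variates in importance weighting, as in Wei and Luo [2018];
- the interleaved copies of Weinberger and Ordentlich [2002].

Our condition on zeros is the minimum-phase condition of control theory, where its role in inverting a system is classical (see, e.g., Toker et al. [2002]). Here it decides the cost of exploration.

## 3 Problem Formulation

Let $K,\alpha,T\ge2$. A *spread* is a known probability mass function $B$ on $\{1,\dots,\alpha\}$, extended by zero elsewhere. Pulling arm $i$ in round $t$ produces partial rewards $Z^i_{t,1},\dots,Z^i_{t,\alpha}$. The $k$-th is revealed in round $t+k$, before that round's pull, together with the pull it belongs to. In the notation of van den Broek et al., we take $\bar R^i=1$ and $\phi=1$.

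**Definition 1 (Drifting $\beta$-spread).** The variables $Z^i_{t,k}$ are independent and satisfy
$$0\le Z^i_{t,k}\le B(k),\qquad \mathbb E Z^i_{t,k}=B(k)\,(\nu^i_k+\lambda^i_{t+k}).$$
The profiles $\nu^i_k$ and drifts $\lambda^i_u$ are unknown and fixed in advance. They are arbitrary subject to $\nu^i_k+\lambda^i_u\in[0,1]$ for all $i,k,u$.

The stationary model has $\lambda\equiv0$. Independence of the parts belongs to the definition of $\alpha$-smoothness, and the upper bound of van den Broek et al. also uses it. The drift is indexed by the round of payment. If it were indexed by the round of the pull, the model would contain the ordinary adversarial bandit, and no saving would be possible.

Define the *quality* of arm $i$ in round $u$ by $x_u(i)=\sum_kB(k)\nu_k^i+\lambda^i_u\in[0,1]$. A pull in round $t$ has expected reward
$$r_t(i)=\sum_kB(k)\,x_{t+k}(i).$$

**Definition 2 (Regret).** An algorithm that pulls $A_1,\dots,A_T$ has regret
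$$\mathcal R_T=\max_i\sum_{t=1}^T r_t(i)-\mathbb E\sum_{t=1}^T r_t(A_t).$$
The minimax regret $\mathcal R_T^*$ is the infimum over algorithms of the supremum over instances.

We write $\mathcal R^*_T\asymp f$ if the ratio lies between two positive constants for all $T\ge T_0(B,K)$. The constants are absolute unless stated otherwise.

### 3.1 Our Solution Approach: Betting on Persistence

Let $Y,Y'$ be independent with law $B$, and let $d=\min\{k:B(k)>0\}$ be the *latency*. Put
$$G(z)=\mathbb E z^Y=z^dP(z),\qquad \pi_j=\Pr(Y-Y'=j),\qquad \kappa=\Pr(|Y-Y'|<d).$$
Then $\pi_j\le\pi_0=\mathcal I$ and $1/\alpha\le\mathcal I\le\kappa\le1$. When $d=1$ we have $\kappa=\mathcal I$.

**Definition 3 (Front-loaded spread).** The spread $B$ is front-loaded if $P$ has no zero in $|z|<1$.

To motivate this definition, take a finitely supported scalar sequence $x$, and let $r_t=\sum_kB(k)x_{t+k}$. Then
$$\sum_t r_t^2=\mathcal I\sum_u x_u^2+\sum_u x_u\cdot 2\sum_{j\ge1}\pi_jx_{u-j}.$$
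The left side is what drift adds to the variance of a reward estimate. The first term on the right has the size we want. The second is the profit of a bet whose stake in round $u$ depends only on the past.

The learner can place stakes only through pulls, whose effect is smeared by $B$. Placing this bet therefore requires an approximate causal inverse of $P$. Definition 3 provides one.

## 4 Lower Bound on Regret

**Theorem 1.** *For every spread and every $T\ge dK$,*
$$\mathcal R^*_T\ge\frac1{40}\sqrt{T\max\Big\{\mathcal IK,\ \frac{dK}{\alpha},\ d\ln K\Big\}}.\tag{2}$$
*Suppose moreover that $G(w)=0$ with $0<|w|<1$, and let $\rho=1-|w|$. Then for $T\ge K/\rho$,*
$$\mathcal R^*_T\ge\frac1{40}\cdot\frac{\rho}{|1-w|}\sqrt{T\max\Big\{\frac K{1+\alpha\rho},\ \frac{\ln K}{\rho}\Big\}}.\tag{3}$$

### Comparison with the Stationary Lower Bound

The first term in (2) needs no drift. It is the worst-case counterpart of the factor $1/\alpha$ in the lower bound of Romano et al. [2022]. The other terms come from drift. If some zero has both $1-|w|$ and $|1-w|$ of order $1/\alpha$, then (3) has the order of (1), however small $\mathcal I$ is.

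### Proof Sketch for Theorem 1

A zero $w$ lets the adversary build an oscillating drift that lasts about $1/\rho$ rounds. Observing the drift tells the learner nothing about the value of a new pull, because its predictable part is multiplied by $G(w)=0$. Each pull thus yields few independent observations and no opportunity for profit. Appendix A gives the full proof.

## 5 Proposed Algorithm and Regret Upper Bound

### 5.1 Proposed Algorithm: TP-OMD-F

The algorithm combines online mirror descent (OMD) with two linear filters. The polynomial $P$ may vanish on the unit circle, as it does for the uniform spread, so we first replace it with a nearby polynomial.

**Lemma 1.** *Let $B$ be front-loaded. There are $\epsilon\in(0,1]$ and a real polynomial $Q$ of degree at most $\alpha$ such that $Q(1)=1$, $Q$ has no zero in $|z|\le1$, and on $|z|=1$*
$$|Q|^2\ge|P|^2+\epsilon^2|1-z|^2,\qquad |Q-P|\le\alpha^{-3}.\tag{4}$$
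*Every spread with $B(d)\ge B(d+1)\ge\cdots$ is front-loaded and admits $\epsilon=1/(24\alpha^3)$.*

A power series $C=\sum_j c_jz^j$ acts on sequences by $(Cx)_t=\sum_{j\ge0}c_jx_{t-j}$. Let $F(z)=\sum_{j\ge d}\pi_jz^j$ and $\delta=G'(1)-Q'(1)$. The filters are
$$U=\frac{4\kappa z^{-d}F}{2\kappa Q+(Q-P)F},\qquad W=\frac{2\delta}{Q-G}.$$
The filter $U$ places the bet of Section 3.1. The filter $W$ compensates for updating OMD only once per block of $L$ rounds.

The parameters are
$$\Gamma=\frac{80\alpha^4}{\epsilon^2},\quad L=\lceil4\alpha^4\Gamma^2\rceil,\quad M=240\alpha^2KL,\quad \eta=\sqrt{\frac{\ln K}{dT}},\quad\gamma=\frac1{4\sqrt{\kappa T}}.$$
Let $D_\Psi$ be the Bregman divergence of $\Psi(q)=\sum_i\psi(q_i)$, where
$$\psi(y)=\eta^{-1}y\ln y-4\gamma^{-1}\sqrt y-M\ln y.$$
For a positive probability vector $q$, set $h_i=1/\psi''(q_i)$ and
$$H=\operatorname{diag}(h)-\frac{hh^\top}{\sum_ih_i},\qquad H'=\sum_{i:\,q_i\ge\kappa^2/K}\frac{h_i}{q_i}(e_i-q)(e_i-q)^\top.$$
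Here $e_i$ is a standard basis vector. Both matrices are positive semidefinite and annihilate the all-ones vector $\mathbf 1$.

**Algorithm 1: TP-OMD-F.** Let $q^1=q^2$ be uniform. In block $n=1,2,\dots$, number the rounds $1,\dots,L$ and proceed as follows.

1. Set $q=q^n$ and compute $H$ and $H'$.
2. In round $t$, set $\hat x_t=0$ if $t\le\alpha$. Otherwise set
$$\hat x_t=\sum_{s=t-\alpha}^{t-1}Z^{A_s}_{s,t-s}\,\frac{e_{A_s}}{p_s(A_s)}.$$
3. Draw $A_t$ from $p_t=q+24H'(U\hat x)_t+4H(W\hat x)_t$.
4. Once all rewards of the block have arrived, compute for $1\le s,t\le L$
$$o^{A_s}_{t,s}=\sum_kB(s+k-t)Z^{A_s}_{s,k},\qquad b_{t,s}=\frac{q_{A_s}}{p_s(A_s)}\,o^{A_s}_{t,s},\qquad\zeta_t=\frac{e_{A_t}}{p_t(A_t)}-\mathbf 1,$$
$$\hat S=\sum_{t=1}^L\Big(\sum_kZ^{A_t}_{t,k}-\sum_{s\ne t}b_{t,s}\Big)\zeta_t.$$
5. Let $q^{n+2}$ maximize $\langle p,\hat S\rangle-D_\Psi(p,q^n)$ over probability vectors $p$.

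Since $L\ge\alpha$, steps 4 and 5 finish before block $n+2$ begins. The baseline $\sum_{s\neq t}b_{t,s}$ uses the pulls that overlap pull $t$ to remove drift common to all arms.

### 5.2 Regret Upper Bound of TP-OMD-F

**Theorem 2.** *For every front-loaded spread and every instance of Definition 1, TP-OMD-F satisfies*
$$\mathcal R_T\le71\sqrt{\kappa KT}+5\sqrt{dT\ln K}+3MK\ln T.$$
*The number $M$ does not depend on $T$. If $B(d)\ge B(d+1)\ge\cdots$, then $M=O(K\alpha^{26})$.*

Together with (2), this answers our question.

**Corollary 1.** *For every front-loaded spread with $B(1)>0$,*
$$\mathcal R^*_T\asymp\sqrt{T(\mathcal IK+\ln K)}.$$

### Comparison with Earlier Upper Bounds

In the worst case over the gaps, the leading term of van den Broek et al. [2023] has order $\sqrt{\mathcal IKT\ln T}$, and it requires stationarity. Theorem 2 keeps the factor $\mathcal I$ with no limit on how often the arms change.

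Bound (1) tolerates drift but loses this factor. When $\mathcal I\le(\ln K)/K$, Corollary 1 gives $\sqrt{T\ln K}$, the rate of a learner who sees all arms without delay. The gain is a long-horizon one, since the last term of Theorem 2 is large.

### Proof Sketch of Theorem 2

OMD pays for the second moment of $\hat S$. This consists of a term proportional to $\kappa$ and two quadratic forms in the unknown qualities. Each $p_t$ is affine in unbiased estimates, so the expected profit of each filter is also an exact quadratic form in the qualities. Two inequalities on the unit circle show that the profits cancel the two costs, leaving remainders proportional to $\kappa$ and $d$. Appendix B gives the full proof.

## 6 Results for Specific Spreads

The statements in this section follow from Theorems 1 and 2. We report no simulations.

### Setting 1: Uniform Spread

Under $\alpha$-smoothness, $\mathcal I=1/\alpha$, and so
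$$\mathcal R^*_T\asymp\sqrt{T(K/\alpha+\ln K)}.$$
For every $K$, this is smaller than (1) by a factor of order $\sqrt\alpha$.

Now let $B$ be uniform on $\{d,\dots,\alpha\}$. Then $\kappa\le\min\{1,2d/(\alpha-d+1)\}\le4d/\alpha$, and
$$\mathcal R^*_T\asymp\sqrt{dT(K/\alpha+\ln K)}.$$
Latency therefore multiplies the cost of exploration, whereas in (1) delay only adds a term.

### Setting 2: Non-Uniform Spreads

Zipfian and Boltzmann spreads are decreasing, so Corollary 1 applies to them. The Beta-Binomial family has a sharp transition, proved in Appendix C.

**Corollary 2.** *Let $Y-1$ be Beta-Binomial with $\alpha-1$ trials and shape parameters $a,b\ge1$. With constants depending only on $a$ and $b$,*
$$\mathcal R_T^*\asymp\begin{cases}\sqrt{T(K/\alpha+\ln K)}&\text{if }a\le b,\\ \sqrt{T(K+\alpha\ln K)}&\text{if }a>b.\end{cases}$$

The eight named spreads of van den Broek et al., taken as true spreads, fall into two classes.

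| Spreads | $(a,b)$ | Order of $\mathcal R_T^*$ |
|---|---|---|
| `extreme_begin`, `very_begin`, `begin`, `begin_middle`, `middle` | (1,100), (1,16), (2,8), (2,4), (5,5) | $\sqrt{T(K/\alpha+\ln K)}$ |
| `middle_end`, `end`, `very_end` | (4,2), (8,2), (16,1) | $\sqrt{T(K+\alpha\ln K)}$ |

The spreads `begin` and `end` are mirror images. They have the same index of coincidence, means of the same order, and $\alpha$ observations per pull. Yet their minimax regrets differ by a factor of order $\sqrt\alpha$.

## 7 Concluding Remarks and Future Work

For front-loaded spreads that start paying immediately, the index of coincidence sets the cost of exploration even under adversarial drift. For spreads that pay late, the saving can disappear entirely. Three questions remain open.

1. What is the shortest horizon at which the saving appears? Our polynomial bound has a large degree, which we have not optimized.
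2. What is the rate for an arbitrary spread? Our bounds match for the families above, but we do not claim that they always match.
3. Can the rate be attained when $B$ is unknown, or when the drift reacts to the learner?

## A Proof of Theorem 1

Each construction has a law $\mathbb P_0$ favouring no arm and laws $\mathbb P_i$ favouring arm $i$. Under $\mathbb P_i$, every pull of another arm loses the same amount $g$ in expectation. Let $N_i$ count the pulls of arm $i$, and put $\bar n=\frac1{KT}\sum_i\mathbb E_iN_i$. If $\bar n\le3/4$, then $\mathcal R_T^*\ge gT/4$.

Either of the following conditions gives $\bar n\le3/4$. The divergences may be computed on any record that contains the learner's pulls.

**(P)** $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac K{8T}\mathbb E_0N_i$ for all $i$. As in Auer et al. [2002], the inequalities of Pinsker and Jensen give $\bar n\le1/K+1/4$.

**(F)** $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac16\ln K$ for all $i$. As in Gerchinovitz et al. [2020], data processing and convexity give $\mathrm{kl}(\bar n,1/K)\le\frac16\ln K$, where $\mathrm{kl}$ is the Bernoulli divergence. But $\mathrm{kl}(3/4,1/K)>\frac16\ln K$. Indeed, it exceeds $0.13$ for $K=2$, and it exceeds $\frac34\ln K-0.57$ for $K\ge3$.

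We also use that a fair sign and a sign with mean $\Delta\in[0,1/2]$ have divergence at most $\Delta^2$ in either direction. The assumptions on $T$ keep all sign means below in this range.

### Step 1: Stationary instances

Let $Z^j_{t,k}=B(k)(1+\varepsilon^j_{t,k})/2$ with independent signs. All signs are fair, except that under $\mathbb P_i$ we have $\mathbb E\varepsilon^i_{t,k}=\Delta B(k)$.

Then $g=\Delta\mathcal I/2$, and each pull of arm $i$ contributes at most $\Delta^2\mathcal I$ to the divergence. Taking $\Delta^2=K/(8\mathcal IT)$ gives (P). Hence $\mathcal R^*_T\ge\sqrt{\mathcal IKT}/(8\sqrt8)$.

### Step 2: Drifting instances

Cut time into episodes, common to all arms. In each episode every arm receives an independent sign. Under $\mathbb P_i$ the signs of arm $j$ have mean $\Delta_j=\Delta\mathbb 1\{j=i\}$. Let $\varepsilon_u(j)$ be the sign in force in round $u$.

Below we define $\Phi_u(j)$ of modulus one, and we set
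$$Z^j_{t,k}=B(k)\,\big(1+\operatorname{Re}\Phi_{t+k}(j)\big)/2.$$
Each realization is a noiseless instance of Definition 1. Let $\mathcal F_t$ contain the episodes and signs up to round $t$ and the learner's random seed. Then $A_t$ is $\mathcal F_t$-measurable.

*Construction (a).* Episodes have length $d$, and $\Phi_u=\varepsilon_u$. Put $\rho=1/d$ and $\theta=1$. Every round $t+k$ with $B(k)>0$ lies in an episode that begins after $t$. Therefore
$$\mathbb E\Big[\sum_kB(k)\Phi_{t+k}(j)\,\Big|\,\mathcal F_t\Big]=\theta\Delta_j.\tag{5}$$

*Construction (b).* Each round after the first begins a new episode independently with probability $\rho=1-|w|$. Put $\theta=\rho/|1-w|$. If the current episode began $m_u\ge0$ rounds ago, set
$$\Phi_u=\varepsilon_u\,\frac{1-w}{|1-w|}\Big(\frac w{|w|}\Big)^{m_u}.$$
Then $\mathbb E[\Phi_{u+1}(j)\mid\mathcal F_u]=w\Phi_u(j)+(1-w)\theta\Delta_j$. By iteration,
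$$\mathbb E[\Phi_{t+k}(j)\mid\mathcal F_t]=\theta\Delta_j+w^k\big(\Phi_t(j)-\theta\Delta_j\big).$$
Since $G(w)=0$, (5) holds again. In both constructions $g=\theta\Delta/2$.

### Final Step

In every round $u$, record whether an episode begins, and record the current signs of the arms pulled in rounds $u-\alpha,\dots,u-1$. This determines the learner's observations.

Conditionally on the past, a pull reveals at most $2+\alpha\rho$ signs of its arm in expectation. Signs not yet revealed are independent of the record. The chain rule thus gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\Delta^2(2+\alpha\rho)\,\mathbb E_0N_i.$$
So (P) holds for $\Delta^2=K/(8(2+\alpha\rho)T)$.

Alternatively, record all episodes and signs up to round $T$. The expected number of episodes is at most $1+\rho T\le2\rho T$. So (F) holds for $\Delta^2=\ln K/(12\rho T)$. Altogether,
$$\mathcal R^*_T\ge\frac\theta8\sqrt{T\max\Big\{\frac K{8(2+\alpha\rho)},\frac{\ln K}{12\rho}\Big\}}.$$
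In (a) we have $2+\alpha\rho\le3\alpha/d$, which together with Step 1 proves (2). In (b) we obtain (3). ∎

## B Proof of Theorem 2

### B.1 Preliminaries

**Proof of Lemma 1.** For $\epsilon\in(0,1]$, the trigonometric polynomial $|P|^2+\epsilon^2|1-z|^2$ is even and strictly positive on the circle. By the Fejér–Riesz theorem it equals $|Q_\epsilon|^2$, where $Q_\epsilon$ is real, has degree at most $\alpha$, has no zero in the closed disk, and satisfies $Q_\epsilon(1)=1$.

The coefficients of $Q_\epsilon$ are bounded, by Parseval's identity. Let $Q_0$ be a limit point as $\epsilon\to0$. By Hurwitz's theorem it has no zero in the open disk. The rational function $Q_0/P$ therefore has modulus one on the circle and has no zeros or poles in the disk. It is constant, and its value at $z=1$ is $1$. Thus $Q_\epsilon\to P$, and (4) holds for small $\epsilon$.

Now let $B$ be non-increasing from $d$ on, and put $c=B(d)\ge1/\alpha$. Then $(1-z)P=c(1-f)$ for a probability generating function $f$ with $f(0)=0$. Since $|f|<1$ in the open disk, $B$ is front-loaded. With $\epsilon=1/(24\alpha^3)$, define the polynomials
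$$\chi=\frac{1-z}z\Big(\frac{(1+z)P}c-1\Big),\qquad Q=P+4\epsilon\chi.$$
On the circle, $|\chi|\le|1+z||1-f|+|1-z|\le6$, which gives the second part of (4). Also,
$$\frac\chi P=\frac{z^{-1}-z}c+\frac{|1-z|^2}{c(1-f)}$$
wherever the terms are defined. The first term is imaginary, and $\operatorname{Re}\frac1{1-f}\ge\frac12$. Hence, on the whole circle,
$$|Q|^2-|P|^2\ge4\epsilon|1-z|^2|P|^2/c+16\epsilon^2|\chi|^2.$$
If $|P|\ge c/4$, the first term is at least $\epsilon^2|1-z|^2$, because $c\ge4\epsilon$. Otherwise $|\chi|\ge|1-z|/2$, and the second term suffices. This proves (4).

It remains to exclude zeros in the disk. Apply the same construction to $sP+1-s$ for $s\in[0,1]$. The resulting polynomials vary continuously, and by (4) none vanishes on the circle. They all have the same number of zeros in the disk. At $s=0$ the polynomial is $1+4\epsilon(1-z)$, which has none. ∎

**Lemma 2.** *The functions $U$, $V=W-\frac2{1-z}$ and $J=GW-\frac{1+z}{1-z}$ are analytic on the closed disk. On the circle, $|U|,|V|\le\Gamma$, and*
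$$\operatorname{Re}(GU)\ge|G|^2-3\kappa,\qquad\operatorname{Re}J\ge-2d.$$

*Proof.* By the maximum principle, $|P|\le|Q|$ on the closed disk. We use twice that $\operatorname{Re}\frac y{1-y}\ge-\frac12$ for $|y|\le1$, $y\neq1$.

*The filter $U$.* On the circle, $|G|^2=\sum_j\pi_jz^j$, so $2\operatorname{Re}F\ge|G|^2-\kappa$. On the closed disk we therefore have $\operatorname{Re}F\ge-\kappa/2$, and also $|F|\le(1-\kappa)/2$. It follows that
$$|2\kappa+F|^2-|F|^2\ge2\kappa^2,\qquad|2\kappa+F|+|F|\le2.$$
The denominator of $U$ equals $Q(2\kappa+F)-PF$, so its modulus is at least $\kappa^2|Q|$. Thus $U$ is analytic and $|U|\le2/(\kappa|Q|)$. On the circle, $1\le|P|+\alpha|1-z|\le2\alpha|Q|/\epsilon$. Hence $|U|\le4\alpha^2/\epsilon\le\Gamma$.

We have $GU=4\kappa\frac y{1-y}$ with $y=\frac{PF}{Q(2\kappa+F)}$ and $|y|<1$. So $\operatorname{Re}(GU)\ge-2\kappa$, which proves the claim where $|G|^2\le\kappa$.

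Where $|G|^2>\kappa$, we have $|Q|\ge\kappa$, and thus $|Q-P|\le\kappa^3\le\kappa^2|Q|$. Then
$$|GU-2F|=\frac{2|F|\,|P-Q|\,|2\kappa+F|}{|2\kappa Q+(Q-P)F|}\le\frac{2\kappa^2|Q|}{\kappa|Q|}=2\kappa,$$
and the claim follows from $2\operatorname{Re}F\ge|G|^2-\kappa$.

*The filter $W$.* Bernstein's polynomial inequality and (4) give $|\delta-d|=|P'(1)-Q'(1)|\le\alpha^{-2}\le1/4$. The polynomial $\Lambda=(Q-G)/(1-z)$ has $\Lambda(1)=\delta$. It has no zero in the open disk, where $|G|<|Q|$. On the circle $|Q|+|G|\le3$, so (4) gives $|\Lambda|\ge\epsilon^2|1-z|/3$. Hence
$$V=\frac{2(\delta-\Lambda)}{(1-z)\Lambda}\qquad\text{and}\qquad J=\frac{2G-1-z}{1-z}+GV$$
are analytic on the closed disk.

Two more uses of Bernstein's inequality give $|\Lambda|\le3\alpha$ and $|\delta-\Lambda|\le3\alpha^2|1-z|$. On the circle we obtain
$$\tfrac34\le\delta\le|\Lambda|+3\alpha^2|1-z|\le10\alpha^2|\Lambda|/\epsilon^2.$$
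So $|V|\le6\alpha^2/|\Lambda|\le\Gamma$. Finally, for $z\ne1$ on the circle,
$$\operatorname{Re}J=\operatorname{Re}(GW)=2\delta\operatorname{Re}\frac{G/Q}{1-G/Q}\ge-\delta\ge-2d.\qquad∎$$

**Lemma 3 (Profit of the filters).** *Let $x_1,\dots,x_{L+\alpha}$ have norm at most $\sigma$ for some positive semidefinite inner product. Let $\tilde x_u=x_u$ for $\alpha<u\le L$, and $\tilde x_u=0$ otherwise. Put $r_t=\sum_kB(k)x_{t+k}$ and $S=\sum_{t=1}^Lr_t$. Then*
$$\sum_{t=1}^L\langle(U\tilde x)_t,r_t\rangle\ge\sum_{t=1}^L\|r_t\|^2-4\kappa L\sigma^2,$$
$$\sum_{t=1}^L\langle(W\tilde x)_t,r_t\rangle\ge\tfrac12\|S\|^2-3dL\sigma^2.$$

*Proof.* For any filter $C$, we have $(C\tilde x)_t=0$ for $t\le\alpha$. Separating the terms with $t+k>L$ gives
$$\sum_{t=1}^L\langle(C\tilde x)_t,r_t\rangle\ge\sum_u\langle(GC\tilde x)_u,\tilde x_u\rangle-\alpha\sigma\max_{L-\alpha<t\le L}\|(C\tilde x)_t\|.\tag{6}$$
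By Cauchy–Schwarz and Parseval, the first $L$ coefficients of $U$ have absolute sum at most $\Gamma\sqrt L$. The same holds for $V$. The choice of $L$ ensures
$$7\alpha^2+\alpha\Gamma\sqrt L\le L/\alpha\le\kappa L.\tag{7}$$

Take $C=U$. By Parseval and Lemma 2, the first term on the right of (6) is at least
$$\sum_{t\in\mathbb Z}\Big\|\sum_kB(k)\tilde x_{t+k}\Big\|^2-3\kappa L\sigma^2\ge\sum_{t=1}^L\|r_t\|^2-(2\alpha+3\kappa L)\sigma^2.$$
Here we used that the inner sum equals $r_t$ for $\alpha\le t\le L-\alpha$. The term subtracted in (6) is at most $\alpha\Gamma\sqrt L\sigma^2$. Now (7) gives the first claim.

Take $C=W$, and put $X=\sum_u\tilde x_u$. The filter $\frac{1+z}{1-z}=1+2z+2z^2+\cdots$ contributes exactly $\|X\|^2$ to the first term in (6). The filter $J$ contributes at least $-2dL\sigma^2$. The maximum in (6) is at most $2\|X\|+2\alpha\sigma+\Gamma\sqrt L\sigma$.

The vector $S-X$ is a combination of the $x_u$ with nonnegative weights of total $\alpha$, so $\|S\|\le\|X\|+\alpha\sigma$. Completing the square gives
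$$\|X\|^2-2\alpha\sigma\|X\|-2\alpha^2\sigma^2\ge\tfrac12\|S\|^2-7\alpha^2\sigma^2.$$
With (7), this proves the second claim. ∎

We next collect properties of $H$ and $H'$. Write $\|y\|_H^2=y^\top Hy$, and likewise for $H'$. Put $|y|_q=\sum_iq_i|y_i|$. Then
$$h_i\le\min\{\eta q_i,\ \gamma q_i^{3/2},\ q_i^2/M\},\qquad\sum_i\frac{h_i}{q_i}\le\gamma\sqrt K,\qquad\|y\|_H^2=\min_{c\in\mathbb R}\sum_ih_i(y_i-c)^2.$$
Consequently,
$$\|x\|_H^2\le\eta/4\quad\text{and}\quad\|x\|_{H'}^2\le\gamma\sqrt K\qquad\text{for }x\in[0,1]^K.\tag{8}$$
Moreover, for every $y$,
$$\|y\|_H\le\frac{|y|_q}{\sqrt M},\qquad|(Hy)_i|\le\frac{q_i|y|_q}M,\qquad|(H'y)_i|\le\frac{2K}{\kappa^2}\cdot\frac{q_i|y|_q}M.\tag{9}$$
The first bound follows from $h_i\le q_i^2/M$, and the second from $|(Hy)_i|\le\|e_i\|_H\|y\|_H$. For the third, note that $\sum_j\frac{h_j}{q_j}|y_j-\langle q,y\rangle|\le2|y|_q/M$, and that $|(e_j-q)_i|\le Kq_i/\kappa^2$ whenever $q_j\ge\kappa^2/K$.

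**Lemma 4 (One OMD step).** *Let $|y|_q\le M/8$, and let $q^+$ maximize $\langle p,y\rangle-D_\Psi(p,q)$. Then every positive probability vector $q^*$ satisfies*
$$\langle q^*-q,y\rangle\le D_\Psi(q^*,q)-D_\Psi(q^*,q^+)+2\|y\|_H^2.$$

*Proof.* Let $\varphi(p)=\langle p-q,y\rangle-D_\Psi(p,q)$. First-order optimality gives the inequality with $\varphi(q^+)$ as its last term. So it suffices to show $\varphi\le2\|y\|_H^2$.

Put $s^2=\sum_i(p_i-q_i)^2/h_i$. Since $p-q$ sums to zero, $\langle p-q,y\rangle\le s\|y\|_H$. If $s\le\sqrt M$, then $p_i\le2q_i$, so $\psi''\ge\psi''(q_i)/4$ between $q_i$ and $p_i$. Therefore
$$\varphi(p)\le s\|y\|_H-s^2/8\le2\|y\|_H^2.$$
At $s=\sqrt M$ the middle expression is nonpositive, by (9). As $\varphi$ is concave and $\varphi(q)=0$, it is also nonpositive where $s>\sqrt M$. ∎

### B.2 Deriving the Upper Bound

Fix a complete block, and condition on all earlier pulls and their full reward vectors. Then $q,H,H'$ are fixed. Let $\mathcal G_t$ add the first $t$ pulls of the block and their full reward vectors. The vector $p_t$ is $\mathcal G_{t-1}$-measurable. Put $S=\sum_{t=1}^Lr_t$.

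**Step 1: The algorithm is well defined.** The entries of $p_t$ sum to one. We show by induction that $p_t\ge q/2$.

If this holds before round $t$, then $|\hat x_u|_q\le2$ for $u\le t$. Since $\Gamma\sqrt L\le L$, we get $|(U\hat x)_t|_q\le2L$ and $|(W\hat x)_t|_q\le6L$. By (9),
$$|p_t(i)-q_i|\le\frac{96KL/\kappa^2+24L}M\,q_i\le\frac{q_i}2.$$

For every arm $i$, define $o^i_{t,s}=\sum_kB(s+k-t)Z^i_{s,k}\in[0,\pi_{s-t}]$. Then $b_{t,s}\in[0,2\pi_{s-t}]$ and $|\zeta_t|_q\le3$. Hence $|\hat S|_q\le6L\le M/8$, and Lemma 4 applies.

**Step 2: The mean of $\hat S$.** We work modulo multiples of $\mathbf 1$, which affect neither $\|\cdot\|_H$ nor $\langle q^*-q,\cdot\rangle$. We have
$$\mathbb E[\zeta_t\mid\mathcal G_{t-1}]=0,\qquad\mathbb E\big[\|\zeta_t\|_H^2\mid\mathcal G_{t-1}\big]\le\sum_i\frac{h_i}{p_t(i)}\le2\gamma\sqrt K.\tag{10}$$
Because of the importance weight, $\bar b_{t,s}=\mathbb E[b_{t,s}\mid\mathcal G_{s-1}]=\sum_iq_i\mathbb E o^i_{t,s}$ is deterministic. Put $\xi_{t,s}=b_{t,s}-\bar b_{t,s}$ and $\bar b_t=\sum_{s\ne t}\bar b_{t,s}\in[0,1]$. Then $\hat S=S+\Xi_1-\Xi_2-\Xi_3$, where
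$$\Xi_1=\sum_t\Big[\Big(\sum_kZ^{A_t}_{t,k}-\bar b_t\Big)\zeta_t-r_t\Big],$$
$$\Xi_2=\sum_t\Big(\sum_{s<t}\xi_{t,s}\Big)\zeta_t,\qquad\Xi_3=\sum_s\Big(\sum_{t<s}\xi_{t,s}\zeta_t\Big).$$
Each is a sum of martingale differences in its outer index. Thus $\mathbb E\hat S=S$ modulo $\mathbf 1$.

**Step 3: The second moment of $\hat S$.** Write $v=\gamma\kappa\sqrt KL$, and note that $\sum_{j\ge1}\pi_j^2\le\mathcal I/2$.

For fixed $t$, the $\xi_{t,s}$ are martingale differences in $s$ with variances at most $\pi_{s-t}^2$. By (10), $\mathbb E\|\Xi_2\|_H^2\le v$.

For $\Xi_3$, bound each conditional variance by the second moment and use $q_i^2/p_s(i)\le2q_i$:
$$\mathbb E\Big\|\sum_{t<s}\xi_{t,s}\zeta_t\Big\|_H^2\le2\sum_iq_i\,\mathbb E\Big\|\sum_{t<s}o^i_{t,s}\zeta_t\Big\|_H^2\le2\cdot\frac{\mathcal I}2\cdot2\gamma\sqrt K.$$
The last step uses (10) and the independence of the $o^i_{t,s}$ from $\mathcal G_{s-1}$. So $\mathbb E\|\Xi_3\|_H^2\le2v$.

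For $\Xi_1$, independence of the parts gives $\operatorname{Var}\sum_kZ^i_{t,k}\le\mathcal I/4$. Hence
$$\mathbb E\|\Xi_1\|_H^2\le\sum_t\sum_i\frac{2h_i}{q_i}\Big[(r_t(i)-\bar b_t)^2+\frac{\mathcal I}4\Big].$$
The terms $\mathcal I/4$ contribute at most $v/2$. The squares are at most one, and we split them into three groups.

- Arms with $q_i<\kappa^2/K$ have $h_i/q_i\le\gamma\kappa/\sqrt K$. They contribute at most $2v$.
- Rounds outside $[\alpha,L-\alpha]$ contribute at most $4\alpha\gamma\sqrt K\le v/2$.
- For $t\in[\alpha,L-\alpha]$, the identity $\sum_k\mathbb EZ^i_{u-k,k}=x_u(i)$ gives $\sum_s\bar b_{t,s}=\langle q,r_t\rangle$. So $|\bar b_t-\langle q,r_t\rangle|=\bar b_{t,t}\le\mathcal I$. The remaining terms therefore contribute at most $4\sum_t\|r_t\|_{H'}^2+4v$.

Combining these bounds,
$$\mathbb E\|\hat S\|_H^2\le\|S\|_H^2+3\sum_{j=1}^3\mathbb E\|\Xi_j\|_H^2\le\|S\|_H^2+12\sum_t\|r_t\|_{H'}^2+30v.\tag{11}$$

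**Step 4: Cancellation.** We have $\mathbb E\hat x_u=\tilde x_u$, and so
$$\mathbb Ep_t=q+24H'(U\tilde x)_t+4H(W\tilde x)_t.$$
Apply the first inequality of Lemma 3 with $H'$ and the second with $H$. By (8),
$$\mathbb E\sum_tr_t(A_t)\ge\langle q,S\rangle+24\sum_t\|r_t\|_{H'}^2+2\|S\|_H^2-96v-3\eta dL.$$
By Lemma 4, Step 2 and (11),
$$\langle q^*-q,S\rangle\le D_\Psi(q^*,q^n)-\mathbb ED_\Psi(q^*,q^{n+2})+24\sum_t\|r_t\|_{H'}^2+2\|S\|_H^2+60v.$$
The quadratic terms cancel, leaving
$$\langle q^*,S\rangle-\mathbb E\sum_tr_t(A_t)\le D_\Psi(q^*,q^n)-\mathbb ED_\Psi(q^*,q^{n+2})+\big(156\gamma\kappa\sqrt K+3\eta d\big)L.$$

**Final Step.** Let $i^*$ be a best arm, and take $q^*=(1-\frac1T)e_{i^*}+\frac1{KT}\mathbf 1$. Comparing with $q^*$ instead of $i^*$ costs at most $1$. An incomplete last block costs at most $L$. Since $q^1$ is uniform,
$$D_\Psi(q^*,q^1)=\Psi(q^*)-\Psi(q^1)\le\frac{\ln K}\eta+\frac{4\sqrt K}\gamma+MK\ln T.$$
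Summing separately over odd and even blocks yields
$$\mathcal R_T\le\frac{8\sqrt K}\gamma+156\gamma\kappa\sqrt KT+\frac{2\ln K}\eta+3\eta dT+2MK\ln T+L+1.$$
Substituting $\gamma$ and $\eta$, and using $L+1\le MK\ln T$, proves the bound. For $\epsilon=1/(24\alpha^3)$ we have $\Gamma=O(\alpha^{10})$, $L=O(\alpha^{24})$ and $M=O(K\alpha^{26})$. ∎

## C Proof of Corollary 2

### C.1 Location of the Zeros

Here $d=1$, and $P$ is a classical hypergeometric polynomial. We locate its zeros for completeness and claim no novelty for this step.

Let $E_m(z)/m!$ be the coefficient of $y^m$ in $(1-zy)^{-a}(1-y)^{-b}$. Then $P$ is proportional to $E_n$, where $n=\alpha-1$. Differentiating in $y$ gives
$$E_{m+1}=\big((m+a)z+m+b\big)E_m-m(m+a+b-1)z\,E_{m-1}.$$
Let $N$ be the upper bidiagonal matrix, indexed by $0,\dots,n-1$, with
$$N_{m,m}=m+\tfrac{a+b}2,\qquad N_{m-1,m}=\sqrt{m(m+a+b-1)}.$$
With $c=(b-a)/2$, the recurrence shows that $E_n(z)=\det\big(z(N-c\,\mathrm{Id})+N^\top+c\,\mathrm{Id}\big)$.

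At a zero $z$, take a unit null vector $v$ and put $\tau=v^*Nv$. Then $z(\tau-c)+\bar\tau+c=0$, so $|z|\,|\tau-c|=|\tau+c|$. With the convention $v_n=0$,
$$2\operatorname{Re}\tau=\sum_{m=1}^n\big|\sqrt{m+a+b-1}\,v_{m-1}+\sqrt m\,v_m\big|^2>0.$$
Therefore every zero has $|z|\ge1$ if $a\le b$, and every zero has $|z|<1$ if $a>b$.

### C.2 The Two Regimes

If $a\le b$, the spread is front-loaded. Since $a,b\ge1$, the Beta density is bounded by some constant $C_{a,b}$. Each binomial probability integrates to $1/\alpha$ over the success parameter, so $B(k)\le C_{a,b}/\alpha$. Thus $1/\alpha\le\mathcal I\le C_{a,b}/\alpha$, and Corollary 1 applies.

If $a>b$, the upper bound is (1). For the lower bound, let $\alpha\to\infty$. Then $G(e^{s/\alpha})$ converges locally uniformly to $\mathcal M(s)=\mathbb Ee^{sX}$, where $X\sim\mathrm{Beta}(a,b)$. By C.1 and Hurwitz's theorem, $\mathcal M$ has no zero with $\operatorname{Re}s>0$.

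Suppose that it also had no zero with $\operatorname{Re}s<0$. Hadamard's factorization would give $\mathcal M(s)=e^{\mu s}\prod_j(1+s^2/y_j^2)$ with $\mu$ and the $y_j$ real. Then $X$ would be symmetric about $\mu$, which is false for $a\ne b$. So $\mathcal M(s_0)=0$ for some $s_0$ with $\operatorname{Re}s_0<0$.

By Hurwitz's theorem again, $G$ has zeros $w_\alpha$ with
$$\alpha(1-|w_\alpha|)\to|\operatorname{Re}s_0|,\qquad\alpha|1-w_\alpha|\to|s_0|.$$
For all large $\alpha$, (3) is then at least a constant multiple of $\sqrt{T(K+\alpha\ln K)}$, with a constant depending only on $a$ and $b$. For the finitely many remaining values of $\alpha$, (2) gives the same order. ∎
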